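\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}^+}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\Attn}{\mathrm{Attn}}
\newcommand{\FFN}{\mathrm{FFN}}
\newcommand{\Look}{\mathrm{Lookup}}
\newcommand{\pro}{\mathrm{P}}
\newcommand{\fld}[1]{\mathsf{#1}}

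\title{A Short Proof of Prompt-Based Emulation:\\
Running Neural Networks with Four Transformer Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prompt can serve as a program for a transformer whose weights never change.
Nakada, Ji, Cai, Zou and Zhang made this precise by constructing a seven-layer
transformer that exactly evaluates any ReLU network listed in its prompt. Their
proof needs a positional scale that grows exponentially with the depth of the
network, and it bounds the intermediate values layer by layer. We give a short
proof that needs no such bounds. Selection is done on integer addresses alone,
and the network's arithmetic is done by one application of linear attention.
With the same model, prompt and generated tokens, four layers suffice, the
positional scale may be any $S\geq 1$, and the network weights may be arbitrarily
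large.
\end{abstract}

\section{Introduction}

A large language model performs many tasks with one set of weights, and the
prompt decides which. \citet{nakada2025} proposed a mathematical account of this
ability. Their main theorem (Theorem~3.1 there) provides one transformer with the
following property. If the prompt lists rank-one factors of the weight matrices
of a ReLU network, and $N$ inputs follow it, then each successive block of $N$
generated tokens holds the next layer of the network on those inputs. Their
approximation rates for smooth functions rest on this theorem.

Much of the original proof is concerned with gates. A combination of ReLUs
computes $z\,\Id\{j=k\}$, and through gates of this kind the construction passes
word embeddings, activations and inner products. Such a gate is guaranteed to be
correct only when $|z|$ is at most the scale $S$ of the positional encoding.
Every quantity must therefore be bounded as it moves through the seven layers,
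and a second pass through the layers is needed to reach the stated value of $S$.

Our proof never passes a real-valued datum through a gate. An attention head
already multiplies its weight by its value, and the value may have any size. It
is thus enough to produce weights that are exactly $0$ or $1$, which can be done
from integer addresses. Once these weights have put the factors of the current
network layer in place, a matrix--vector product is plain linear attention.

\paragraph{Our Contributions}
\begin{enumerate}
\item We prove the emulation theorem in full, including the sharper form in the
appendix of \citet{nakada2025}. The proof uses two elementary ReLU identities
and one induction. It invokes no outside result and contains no norm estimate.
\item The proof gives a stronger statement. Seven layers become four, the
condition $S\geq dTB^{4L}$ becomes $S\geq1$, and the bounds on the embeddings and
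the weight matrices are dropped.
\item The same parameters prove the version of the theorem for the EUAF
activation, which previously used a separate eight-layer transformer.
\end{enumerate}

\paragraph{Organization of Paper}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:emulate} states the
results and outlines the argument, and Section~\ref{sec:discussion} comments on
their scope. Appendix~\ref{sec:proofs} contains the complete proofs.

\subsection{Related Works}

\paragraph{Prompt Engineering Theory}
The closest work is \citet{nakada2025}, whose proof is the only earlier one we
know for this theorem. We take from it the model, the prompt and the order of
generation, as well as the ideas of locating the next input by counting tokens
and of pairing factors by adjacency. Other results on the power of prompts
concern different models or targets. \citet{wang2023} and \citet{petrov2024}
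prove universal approximation, \citet{qiu2025} prove Turing completeness, and
\citet{hsu2026} prompt a random softmax layer to approximate a kernel estimator.
\citet{liu2026} simulate one transformer by another through the input embedding.

\paragraph{Transformer Constructions}
The individual devices we use are known. The hat function made of three ReLUs is
classical, and \citet{vialard2025} realize it with three attention heads. Two
ReLU heads yield linear attention, as in \citet{bai2023}, and linear attention
applies a sum of outer products to its query \citep{schlag2021}. Copying from the
preceding token to form key--value pairs is familiar from induction heads
\citep{olsson2022} and from \citet{vonoswald2023}. Treating coordinates as
registers and pointers follows the programming view of \citet{weiss2021} and
\citet{giannou2023}. What we add is an arrangement of these devices in which the
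sizes of the data play no role.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\Id\{\cdot\}$ for an indicator. The ReLU
$\sigma(t)=\max\{t,0\}$ acts on vectors coordinatewise. A list of vectors and
scalars in parentheses is the column obtained by stacking them. The operator norm
is $\|\cdot\|$, and $\mathcal B_d(B)$ is the centered Euclidean ball of radius
$B$ in $\R^d$. Empty sums are zero.

\section{Preliminaries}\label{sec:prelim}

The model is that of \citet{nakada2025}, without modification.

\subsection{Transformers}

Fix $d\in\N$ and let $D=4d+8$. On a sequence $H=[\h_1,\dots,\h_n]$ of tokens in
$\R^D$, self-attention and the feed-forward network (FFN) act by
\[
\Attn(H)_j=\h_j+\sum_{(Q,K,V)}\ \sum_{k\in[n]}
   \sigma(\langle Q\h_j,K\h_k\rangle)\,V\h_k,
\qquad
\FFN(H)_j=\h_j+F_2\,\sigma(F_1\h_j).
\]
The outer sum runs over the heads, each a triple of $D\times D$ matrices. The
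width of the FFN is the number of rows of $F_1$. A layer is a map
$\FFN\circ\Attn$, and a transformer $\TF_\Theta$ is a composition of layers with
parameters $\Theta$. A layer whose parameters all vanish is the identity.
Generation repeatedly appends the last output column:
\[
\h_{n+1}=\TF_\Theta([\h_1,\dots,\h_n])_n .
\]

\subsection{Prompts}

At scale $S>0$, the token with \emph{word} $\x\in\R^d$, \emph{tag} $w\in\Z$ and
position $j$ is
\[
(\x,\,p(w,j,S))\in\R^D,\qquad p(w,j,S)=(\zero_{3d+4},\,1,\,S,\,Sw,\,Sj).
\]
For $\mathcal U\subset\R^d$, the class $\mathcal P_{\mathcal U}(T,L,S)$ consists
of the sequences of such tokens at positions $1,\dots,T$ with words in
$\mathcal U$ and tags in $[2L]$. Generation starts from a prompt $H^\pro$ in this
class followed by the $N$ data tokens
\[
\h_{T+i}=(\z_i,\,p(0,T+i,S)),\qquad i\in[N].
\]

\section{Emulating Neural Networks at Unit Scale}\label{sec:emulate}

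The targets are networks with factored weight matrices,
\begin{equation}\label{eq:network}
g(\z)=W_L\sigma(W_{L-1}\sigma(\cdots\sigma(W_1\z)\cdots)),
\qquad
W_\ell=\sum_{s\in[r_\ell]}\tilde\bu_{\ell,s}\bu_{\ell,s}^\top .
\end{equation}
For $\mathbf r=(r_1,\dots,r_L)\in(\N\cup\{0\})^L$, the class
$\mathcal G(\mathbf r,d,\mathcal U,B)$ of \emph{coarse} networks consists of
those with all factors in $\mathcal U$ and all $\|W_\ell\|\leq B^2$.

\begin{dfn}\label{def:prompt}
The \emph{factor prompt} of \eqref{eq:network} has length
$T=2\sum_{\ell}r_\ell$. For each $\ell\in[L]$ and $s\in[r_\ell]$ in turn, it
contains the word $\tilde\bu_{\ell,s}$ with tag $2\ell-1$, immediately followed
by the word $\bu_{\ell,s}$ with tag $2\ell$. For any prompt $H^\pro$ of length
$T$, the \emph{emulated output} $\hat g_{\Theta,H^\pro,N,L,d}(\z_i)$ is the
vector of the first $d$ coordinates of the generated token $\h_{T+NL+i}$.
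\end{dfn}

\begin{thm}\label{thm:main}
For each $d\in\N$ there is a $4$-layer transformer $\TF_{\Theta^\circ}$,
depending only on $d$, with the following properties.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item Each layer has at most $4$ heads and FFN width at most $2D$.
\item There are $O(d)$ nonzero parameters, all in $\{\pm1,\pm2\}$.
\item Take any network \eqref{eq:network} with factors in $\R^d$, any $S\geq1$,
any $N\in\N$ and any $\z_1,\dots,\z_N\in[0,1]^d$. Started from the factor prompt
and these data, the transformer generates, for all $\ell\in[L]$ and $i\in[N]$,
\begin{equation}\label{eq:trace}
\h_{T+N\ell+i}=
\begin{pmatrix}
W_\ell\sigma(W_{\ell-1}\sigma(\cdots\sigma(W_1\z_i)\cdots))\\
p(-\ell,\,T+N\ell+i,\,S)
\end{pmatrix}.
\end{equation}
\end{enumerate}
\end{thm}

Appending three identity layers and taking $\ell=L$ gives the original theorem.

\begin{cor}[Emulation theorem of \citealp{nakada2025}]\label{cor:original}
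For each $d\in\N$ there is a $7$-layer transformer $\TF_{\Theta^*}$ with the
following property. Let $B\geq1$, $L\in\N$, $\mathbf r\in(\N\cup\{0\})^L$,
$\mathcal U\subset\mathcal B_d(B)$, $g\in\mathcal G(\mathbf r,d,\mathcal U,B)$
and $T=2\sum_\ell r_\ell$. For every $S\geq1$ there is a prompt
$H^\pro\in\mathcal P_{\mathcal U}(T,L,S)$ such that
\[
\hat g_{\Theta^*,H^\pro,N,L,d}(\z_i)=g(\z_i)
\quad\text{for all $N\in\N$, $\z_1,\dots,\z_N\in[0,1]^d$ and $i\in[N]$.}
\]
\end{cor}

Theorem~3.1 of \citet{nakada2025} asks for such a prompt with $S\geq dTB^{4L}$.
Its restatement, Theorem~C.2 there, takes
$S\geq\max\{dB^{4L}\max_\ell r_\ell,\,2L\}$ and asserts all of \eqref{eq:trace},
for a transformer with at most $8$ heads per layer, FFN width $O(d)$, and $O(d)$
nonzero parameters of bounded size. All of this follows from (P1)--(P3).

\begin{proof}[Proof Sketch]
Suppose $n$ tokens are present. The next word should be $W_\ell\sigma(\x_m)$,
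where $\x_m$ is the word at position $m=n+1-N$ and $1-\ell$ is the tag at that
position. Each layer has one task.
\begin{center}
\begin{tabular}{clll}
\toprule
Layer & Task & Heads & Result\\
\midrule
1 & Count & 4 & every token learns $m$\\
2 & Fetch & 3 & every token learns $\sigma(\x_m)$ and $\ell$\\
3 & Select & 3 & tokens with tag $2\ell$ copy the preceding word\\
4 & Multiply & 2 & linear attention returns
  $\sum_s\tilde\bu_{\ell,s}\langle\bu_{\ell,s},\sigma(\x_m)\rangle$\\
\bottomrule
\end{tabular}
\end{center}
The first three layers use the same lookup by integer address. The fourth needs
no gate, because all unselected tokens have value zero.
Appendix~\ref{sec:proofs} specifies every weight.
\end{proof}

\subsection{Other Activation Functions}

The construction applies the activation at every step, including the first. This
does no harm, since $\sigma$ fixes $[0,1]$. Nothing else about the activation of
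the emulated network is used.

\begin{cor}\label{cor:activation}
Let $\rho:\R\to\R$ satisfy $\rho(t)=t$ on $[0,1]$. If the first FFN of
$\TF_{\Theta^\circ}$ uses $\rho$ in place of $\sigma$, then
Theorem~\ref{thm:main} holds with $\rho$ in place of $\sigma$ in
\eqref{eq:network} and \eqref{eq:trace}.
\end{cor}

The EUAF activation of \citet{zhang2022} equals $|t-2\lfloor(t+1)/2\rfloor|$ for
$t\geq0$, so it fixes $[0,1]$. After padding with identity layers,
Corollary~\ref{cor:activation} therefore gives the EUAF emulation theorem of
\citet[Theorem~C.4]{nakada2025}.

\section{Discussion}\label{sec:discussion}

Exact emulation does not require positional encodings that dominate the data. The
large scale was needed only because data passed through gates. Besides the
estimates, two stages of the original construction disappear: the gate that
exempts prompt and data tokens from the activation, and the erasure of all but
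one of the data and generated words.

Our transformer generates the same tokens as the original one on factor prompts,
which are all that the theorem needs. On prompts whose tags are not paired, the
two can differ, and ours is described by Proposition~\ref{prop:step}. Both rely
on exact arithmetic and on ReLU attention without normalization or a causal mask.
We do not claim that four layers is the minimum.

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2023)]{bai2023}
Bai, Y., Chen, F., Wang, H., Xiong, C., and Mei, S. (2023).
Transformers as statisticians: Provable in-context learning with in-context
algorithm selection. \emph{NeurIPS}.

\bibitem[Giannou et~al.(2023)]{giannou2023}
Giannou, A., Rajput, S., Sohn, J., Lee, K., Lee, J.~D., and Papailiopoulos, D.
(2023). Looped transformers as programmable computers. \emph{ICML}.

\bibitem[Hsu and Lai(2026)]{hsu2026}
Hsu, A. and Lai, R. (2026).
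Training-free universal approximation by prompting random transformers.
arXiv:2608.09558.

\bibitem[Liu et~al.(2026)]{liu2026}
Liu, J., Andoni, A., and Hsu, D. (2026).
Fixed universal transformers. arXiv:2605.31423.

\bibitem[Nakada et~al.(2025)]{nakada2025}
Nakada, R., Ji, W., Cai, T., Zou, J., and Zhang, L. (2025).
A theoretical framework for prompt engineering: Approximating smooth functions
with transformer prompts. arXiv:2503.20561.

\bibitem[Olsson et~al.(2022)]{olsson2022}
Olsson, C., Elhage, N., Nanda, N., et~al. (2022).
In-context learning and induction heads. \emph{Transformer Circuits Thread}.

\bibitem[Petrov et~al.(2024)]{petrov2024}
Petrov, A., Torr, P.~H.~S., and Bibi, A. (2024).
Prompting a pretrained transformer can be a universal approximator. \emph{ICML}.

\bibitem[Qiu et~al.(2025)]{qiu2025}
Qiu, R., Xu, Z., Bao, W., and Tong, H. (2025).
Ask, and it shall be given: On the Turing completeness of prompting. \emph{ICLR}.

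\bibitem[Schlag et~al.(2021)]{schlag2021}
Schlag, I., Irie, K., and Schmidhuber, J. (2021).
Linear transformers are secretly fast weight programmers. \emph{ICML}.

\bibitem[Vialard and Boufad\`ene(2025)]{vialard2025}
Vialard, F.-X. and Boufad\`ene, S. (2025).
Sliced ReLU attention: Quasi-linear contextual expressivity via sorting.
arXiv:2512.11411.

\bibitem[von Oswald et~al.(2023)]{vonoswald2023}
von Oswald, J., Niklasson, E., Randazzo, E., Sacramento, J., Mordvintsev, A.,
Zhmoginov, A., and Vladymyrov, M. (2023).
Transformers learn in-context by gradient descent. \emph{ICML}.

\bibitem[Wang et~al.(2023)]{wang2023}
Wang, Y., Chauhan, J., Wang, W., and Hsieh, C.-J. (2023).
Universality and limitations of prompt tuning. \emph{NeurIPS}.

\bibitem[Weiss et~al.(2021)]{weiss2021}
Weiss, G., Goldberg, Y., and Yahav, E. (2021).
Thinking like transformers. \emph{ICML}.

\bibitem[Zhang et~al.(2022)]{zhang2022}
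Zhang, S., Shen, Z., and Yang, H. (2022).
Deep network approximation: Achieving arbitrary accuracy with fixed number of
neurons. \emph{Journal of Machine Learning Research}, 23.

\end{thebibliography}

\appendix

\section{Technical Details and Proofs for Section~\ref{sec:emulate}}
\label{sec:proofs}

\subsection{One Step of Generation}

Theorem~\ref{thm:main} follows by iterating a formula for a single forward pass.

\begin{prop}\label{prop:step}
For each $d\in\N$ there is a $4$-layer transformer $\TF_{\Theta^\circ}$ that
satisfies \textup{(P1)}, \textup{(P2)} and the following. Let $S\geq1$, and let
$\h_j=(\x_j,p(w_j,j,S))$ for $j\in[n]$, with arbitrary $\x_j\in\R^d$ and
$w_j\in\Z$. Suppose that exactly $N\geq1$ of the tags are zero. Put $m=n+1-N$,
$\ell=1-w_m$ and $\x_0=\zero$. If $w_n\neq2\ell$, then
\begin{equation}\label{eq:step}
\TF_{\Theta^\circ}([\h_1,\dots,\h_n])_n=
\begin{pmatrix} W\sigma(\x_m)\\ p(-\ell,n+1,S)\end{pmatrix},
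\qquad\text{where}\quad
W=\sum_{k:\,w_k=2\ell}\x_{k-1}\x_k^\top .
\end{equation}
\end{prop}

\subsection{Proofs}

We divide the $4d+8$ coordinates of a token into named fields,
\[
\bigl(\ \underbrace{\fld{word},\ \fld{act},\ \fld{in},\ \fld{val}}
        _{d\text{ coordinates each}},\quad
\underbrace{\fld{count},\ \fld{layer},\ \fld{flag},\ \fld{unused},\
            \fld{one},\ \fld{scale},\ \fld{tag},\ \fld{pos}}
        _{\text{one coordinate each}}\ \bigr).
\]
Each name denotes the linear map that extracts the field, and a subscript $j$
denotes its current content in token $j$. On input, $\fld{word}_j=\x_j$, the last
four fields are $(1,S,Sw_j,Sj)$, and all other fields are zero. For a linear map
$\varphi$ and a field $\fld f$ of matching size, $[\varphi\to\fld f]$ is the
$D\times D$ matrix that sends $\h$ to the vector with $\varphi(\h)$ in field
$\fld f$ and zeros elsewhere.

We use two identities. The first is $\sigma(t)-\sigma(-t)=t$. The second concerns
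the hat function
\[
\Lambda(a,t)=\sigma(t+a)-2\sigma(t)+\sigma(t-a).
\]

\begin{lem}\label{lem:lookup}
Let $S\geq1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $a\in\{0,1\}$ and $t\in S\Z$, then $\Lambda(a,t)=a\,\Id\{t=0\}$.
\item Let $\alpha,q,\kappa$ be linear forms on $\R^D$ and let
$V\in\R^{D\times D}$. There are three heads, independent of $S$ and denoted
$\Look(\alpha,q,\kappa,V)$, that together add
\[
\alpha(\h_j)\sum_{k:\ \kappa(\h_k)=q(\h_j)}V\h_k
\]
to each token $j$, provided that every token has $\fld{one}=1$,
$\alpha\in\{0,1\}$ and $q,\kappa\in S\Z$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:lookup}]
(i) We have $\Lambda(a,0)=a$. If $t\neq0$, then $|t|\geq1\geq a$, so $\sigma$ is
linear on $[t-a,t+a]$ and its second difference vanishes.

(ii) For $(e,c)=(1,1),\,(0,-2),\,(-1,1)$, take the head with value matrix $cV$
and
\[
Q\h=\bigl(q(\h)+e\,\alpha(\h),\ -\fld{one}(\h),\ \zero\bigr),
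\qquad
K\h=\bigl(\fld{one}(\h),\ \kappa(\h),\ \zero\bigr).
\]
Its score is $q(\h_j)-\kappa(\h_k)+e\,\alpha(\h_j)$. The three heads therefore
add $\sum_k\Lambda\bigl(\alpha(\h_j),\,q(\h_j)-\kappa(\h_k)\bigr)V\h_k$, and (i)
applies.
\end{proof}

The lemma puts no condition on the values $V\h_k$. This is why no estimates are
needed below.

\begin{proof}[Proof of Proposition~\ref{prop:step}]
The field $\fld{word}$ and the last four fields stay unchanged until the final
FFN. In each lookup below, $\alpha$ takes values in $\{0,1\}$ and the addresses
$q,\kappa$ are integer multiples of $S$, so Lemma~\ref{lem:lookup} applies.

\medskip\noindent\textbf{Layer 1 (Count).}
The head with $Q\h=K\h=(\fld{one}(\h),\zero)$ and $V=[\fld{scale}\to\fld{count}]$
adds $Sn$ to $\fld{count}_j$. Alongside it,
\[
\Look\bigl(\fld{one},\ 0,\ \fld{tag},\ -[\fld{scale}\to\fld{count}]\bigr)
\]
adds $-S$ for each of the $N$ tokens with tag zero. The FFN, of width $d$, adds
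$\sigma(\fld{word})$ to $\fld{act}$. Now, for every $j$,
\[
\fld{count}_j=S(n-N)=S(m-1),\qquad \fld{act}_j=\sigma(\x_j).
\]

\medskip\noindent\textbf{Layer 2 (Fetch).}
Use
\[
\Look\bigl(\fld{one},\ \fld{count}+\fld{scale},\ \fld{pos},\
[\fld{act}\to\fld{in}]+[(\fld{scale}-\fld{tag})\to\fld{layer}]\bigr).
\]
Every query equals $Sm$, so only $k=m$ matches. Hence, for every $j$,
\[
\fld{in}_j=\sigma(\x_m),\qquad \fld{layer}_j=S-Sw_m=S\ell .
\]
The FFN, of width $3$, adds $\Lambda(\fld{one},\,\fld{tag}-2\,\fld{layer})$ to
$\fld{flag}$. By Lemma~\ref{lem:lookup}(i), $\fld{flag}_j=\Id\{w_j=2\ell\}$.

\medskip\noindent\textbf{Layer 3 (Select).}
Use
\[
\Look\bigl(\fld{flag},\ \fld{pos}-\fld{scale},\ \fld{pos},\
[\fld{word}\to\fld{val}]\bigr)
\]
and an FFN with zero weights. Token $j$ matches only $k=j-1$, or nothing if
$j=1$. Hence
\[
\fld{val}_j=\Id\{w_j=2\ell\}\,\x_{j-1}.
\]
In particular $\fld{val}_n=\zero$, since $w_n\neq2\ell$.

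\medskip\noindent\textbf{Layer 4 (Multiply).}
For $e=\pm1$, take the head with $Q\h=(e\,\fld{in}(\h),\zero)$,
$K\h=(\fld{word}(\h),\zero)$ and $V=e\,[\fld{val}\to\fld{val}]$. Since
$\sigma(t)-\sigma(-t)=t$, these two heads change $\fld{val}_n$ from $\zero$ to
\[
\sum_{k\in[n]}\langle\sigma(\x_m),\x_k\rangle\,\Id\{w_k=2\ell\}\,\x_{k-1}
=W\sigma(\x_m).
\]
By the same identity, the FFN $\h\mapsto\h+(A-I)\sigma(\h)-(A-I)\sigma(-\h)$, of
width $2D$, applies any given matrix $A$. We choose $A$ by
\[
A\h=\bigl(\fld{val}(\h),\ \zero_{3d+4},\ \fld{one}(\h),\ \fld{scale}(\h),\
-\fld{layer}(\h),\ \fld{pos}(\h)+\fld{scale}(\h)\bigr).
\]
The last token becomes $(W\sigma(\x_m),\zero_{3d+4},1,S,-S\ell,S(n+1))$, which is
\eqref{eq:step}.

\medskip
The layers have $4,3,3,2$ heads, and no FFN is wider than $2D$. There is a fixed
number of matrices. Each depends only on $d$ and has $O(d)$ nonzero entries, all
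in $\{\pm1,\pm2\}$. This gives (P1) and (P2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the transformer of Proposition~\ref{prop:step}. Put $\z_i^{(0)}=\z_i$ and
$\z_i^{(\ell)}=W_\ell\sigma(\z_i^{(\ell-1)})$ for $\ell\in[L]$. Because
$\sigma(\z_i)=\z_i$, property (P3) follows once we show that
\[
\h_{T+N\ell+i}=\bigl(\z_i^{(\ell)},\ p(-\ell,\,T+N\ell+i,\,S)\bigr)
\qquad(0\leq\ell\leq L,\ i\in[N]).
\]
We use induction on the position. For $\ell=0$ these are the data tokens. Let
$n+1=T+N\ell+i$ with $\ell\geq1$, and assume the claim at positions
$T+1,\dots,n$.

Among the first $n$ tokens, the prompt tokens have positive tags, the $N$ data
tokens have tag zero, and the generated tokens have negative tags. In particular
$w_n\leq0<2\ell$. The token at position $m=n+1-N=T+N(\ell-1)+i$ has word
$\z_i^{(\ell-1)}$ and tag $1-\ell$. So Proposition~\ref{prop:step} applies, with
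the same $N$ and $\ell$. By Definition~\ref{def:prompt}, the tokens with tag
$2\ell$ carry the words $\bu_{\ell,s}$, $s\in[r_\ell]$, each preceded by
$\tilde\bu_{\ell,s}$. Thus $W=W_\ell$ in \eqref{eq:step}, also when $r_\ell=0$,
and
\[
\h_{n+1}=\bigl(W_\ell\sigma(\z_i^{(\ell-1)}),\ p(-\ell,n+1,S)\bigr),
\]
as claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Let $\Theta^*$ be $\Theta^\circ$ followed by three layers with zero parameters.
The factor prompt of $g$ has words in $\mathcal U$ and tags in $[2L]$, so it lies
in $\mathcal P_{\mathcal U}(T,L,S)$. It does not depend on $N$ or on the data.
Apply \eqref{eq:trace} with $\ell=L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:activation}]
The only effect of the first FFN is now $\fld{act}_j=\rho(\x_j)$. The later
layers use no property of this vector, so \eqref{eq:step} holds with $\rho(\x_m)$
in place of $\sigma(\x_m)$. Since $\rho(\z_i)=\z_i$, the same induction applies
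with $\z_i^{(\ell)}=W_\ell\,\rho(\z_i^{(\ell-1)})$.
\end{proof}

\end{document}
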